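\documentclass[reprint,nofootinbib,onecolumn,eqsecnum]{revtex4-2}
\usepackage{lmodern,mathtools,amssymb,microtype}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\def\dd{\mathrm{d}}
\def\e{\mathrm{e}}
\def\ts{t^{\star}}
\def\us{u^{\star}}
\def\Qo{Q^{\star}}
\def\Qc{Q_{\text{c}}}
\def\Tc{T_{\text{c}}}

\begin{document}

\title{A short proof that bang--ride currents optimize linear diffusion-limited transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The charge that an electrode can pass is limited by the concentration that diffusion sustains at its surface.
  Mannattil and Mahadevan showed, by constructing a Lagrange multiplier, that the best protocol runs at full current until this concentration reaches its limit and then holds it there.
  We give a proof in a few lines that compares two protocols at a single instant and uses no multiplier, adjoint equation, or induction.
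  It applies whenever the surface concentration responds linearly to the current through a positive, nonincreasing, locally integrable transfer function.
  This covers semi-infinite, finite, and multilayer domains that start from a uniform concentration.
  The earlier assumption that a nonnegative multiplier exists is not needed, and a separate argument removes the assumption that an admissible riding current exists.
  For the homogeneous half-line, one convolution identity recovers the optimal current and the sharp factors $4/\pi$ in capacity and $\pi^{2}/16$ in charging time relative to constant currents.
\end{abstract}

\maketitle

\section{Introduction}

An electrode can consume a species only as quickly as diffusion delivers it.
A large current sustained for too long exhausts the supply at the surface~\cite{sand1901}, and in lithium cells this event marks the onset of dendritic growth~\cite{bai2016}.
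Insertion into a solid has the opposite difficulty, since the surface may saturate while the interior is still empty.
In both situations, one wants the current that moves the most charge while keeping the surface concentration within a given limit.

Mannattil and Mahadevan~\cite{mm2026} solved this problem for linear diffusion.
Their main result is that the optimum is a \emph{bang--ride} current, which stays at its largest allowed value until the concentration limit is met and holds the concentration at that limit afterward.
Their proof introduces a Lagrange multiplier through a backward Volterra equation, determines the sign of a switching function, and concludes by duality.
It assumes that the riding current exists and is admissible, and that the backward equation has a nonnegative solution.
Both assumptions are verified explicitly for the half-line.

Bang--ride currents also appear in the control of finite-dimensional battery models~\cite{park2020,drummond2023,shi2025}.
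The result closest to Ref.~\cite{mm2026} is Theorem~3 of Taghavian, Drummond, and Johansson~\cite{taghavian2023}, which establishes optimality for discrete-time linear monotone systems with a decreasing impulse response.
That theorem allows several constraints and more general objectives than we consider.
Its proof perturbs an optimal sequence in a backward induction over time steps, and controls each perturbation by summation by parts and a second, forward induction.
It does not treat continuous time or the unbounded transfer functions that diffusion produces.

Here we show that it is enough to look at one instant.
If a competing protocol ever gets ahead of the bang--ride protocol, consider the moment when its lead in transferred charge is greatest.
Over every time window ending at that moment, the competitor has drawn at least as much charge, and over the whole history it has drawn strictly more.
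Because diffusion weights the recent past most heavily, the competitor has depleted the surface further.
But the bang--ride protocol is already at the limit, so the competitor has crossed it.

The inequality behind this argument is old.
It is a form of the second mean value theorem for integrals, and the summation by parts in Ref.~\cite{taghavian2023} is a discrete relative.
In fractional calculus, it is the statement that a Caputo-type derivative is nonnegative at a maximum, which underlies the maximum principles of Luchko and Yamamoto~\cite{luchko2009,luchko2016}.
Our contribution is to apply it to the difference of two transferred charges, where it settles the control problem in one step.
The inequality is proved below, and no result from these works is used.

We keep the model of Ref.~\cite{mm2026}, so reaction kinetics, heating, and nonlinear transport are left out.
Section~\ref{sec:optimal} states the optimality theorem and contains its entire proof.
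Section~\ref{sec:halfline} derives the explicit current and the capacity bound on the half-line, Sec.~\ref{sec:charging} treats fast charging and bounded domains, and Sec.~\ref{sec:conclusion} concludes.
Appendix~\ref{app:existence} establishes existence and uniqueness, which go beyond the original theorem, and Appendix~\ref{app:transfer} checks the hypotheses for layered media.

\section{Optimal charge transfer}
\label{sec:optimal}

\subsection{Diffusion with fading memory}

Let $u(t)$ be the flux drawn through the boundary $x=0$ of a medium whose initial concentration is a constant $c_{0}$.
The current density is a fixed multiple of $u$, so we measure charge in units of $\int\dd{t}\,u$.
For linear diffusion, the boundary depletion is a convolution,
\begin{equation}
  c_{0}-c(0,t) = (Z*u)(t) = \int_{0}^{t}\dd{s}\,Z(t-s)\,u(s).
  \label{eq:transfer}
\end{equation}
Throughout, the transfer function $Z(t)$, defined for $t>0$, is assumed to be
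\begin{equation}
  \text{positive, nonincreasing, and integrable near } t=0.
  \label{eq:hypothesis}
\end{equation}
It may be unbounded, and it need not be smooth or strictly decreasing.
For bounded $u$, the function $Z*u$ is continuous, because translation is continuous in $L^{1}$.

\subsection{Dynamic currents and the bang--ride protocol}

Fix a largest flux $u_{0}>0$ and a largest depletion $m>0$.
The requirement $c(0,t)\geq\chi c_{0}$ of Ref.~\cite{mm2026} corresponds to $m=(1-\chi)c_{0}$.
We call a measurable flux \emph{feasible} on $[0,T]$ if
\begin{equation}
  0\leq u(t)\leq u_{0}
  \quad\text{and}\quad
  (Z*u)(t)\leq m,
  \qquad 0\leq t\leq T.
  \label{eq:feasible}
\end{equation}
The aim is to maximize the capacity $Q=\int_{0}^{T}\dd{t}\,u(t)$ over feasible fluxes.

The constant flux $u_{0}$ reaches the depletion limit at the switching time $\ts$ defined by $u_{0}\int_{0}^{\ts}\dd{t}\,Z(t)=m$.
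If this equation has no solution, we set $\ts=\infty$.
A \emph{bang--ride} flux is a feasible flux $\us$ with
\begin{equation}
  \us(t)=u_{0}\quad\text{for } t<\ts,
  \qquad
  (Z*\us)(t)=m\quad\text{for } t\geq\ts.
  \label{eq:bangride}
\end{equation}
Its existence is a hypothesis in Ref.~\cite{mm2026}.
Appendix~\ref{app:existence} shows that there is always exactly one such flux, up to changes on a null set, and that it does not depend on $T$.

\medskip
\noindent\textbf{Theorem.}
\emph{Let $Z$ satisfy Eq.~\eqref{eq:hypothesis} and let $\us$ be a bang--ride flux. For every $T>0$ and every flux $u$ that is feasible on $[0,T]$,}
\begin{equation}
  \int_{0}^{T}\dd{t}\,u(t)\leq\int_{0}^{T}\dd{t}\,\us(t)\equiv\Qo(T).
  \label{eq:theorem}
\end{equation}

\subsection{Proof of optimality}
\label{sec:proof}

Let $w=u-\us$, and let $W(t)=\int_{0}^{t}\dd{s}\,w(s)$ be the lead of $u$ over $\us$.
Choose a time $\tau$ at which the continuous function $W$ attains its maximum on $[0,T]$, and suppose that $W(\tau)>0$.
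Since $w\leq0$ before the switching time, we have $\tau>\ts$, and therefore
\begin{equation}
  (Z*w)(\tau)=(Z*u)(\tau)-m\leq0.
  \label{eq:nonpositive}
\end{equation}

Now slice $Z$ horizontally.
As $Z$ is nonincreasing, the times $s\in(0,\tau)$ with $Z(\tau-s)>h$ form a window extending from some $s_{h}\in[0,\tau]$ to $\tau$.
Writing $Z(\tau-s)$ as the integral over $h>0$ of the indicator of this window gives%
\footnote{Fubini's theorem applies because $w$ is bounded and $Z$ is integrable on $(0,\tau)$. An empty window has $s_{h}=\tau$.}
\begin{equation}
  (Z*w)(\tau)=\int_{0}^{\infty}\dd{h}\,\bigl[W(\tau)-W(s_{h})\bigr].
  \label{eq:slice}
\end{equation}
The integrand is nonnegative by the choice of $\tau$, and it equals $W(\tau)$ for $h<Z(\tau)$, where $s_{h}=0$.
Hence $(Z*w)(\tau)\geq Z(\tau)W(\tau)>0$, contradicting Eq.~\eqref{eq:nonpositive}.
Thus $W\leq0$ on $[0,T]$, which proves Eq.~\eqref{eq:theorem}.\hfill$\square$

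\medskip
The condition $u\geq0$ played no role.
The theorem therefore also holds for bounded fluxes that satisfy the two upper bounds in Eq.~\eqref{eq:feasible} but change sign.
Neither rest periods nor reverse pulses can improve on $\us$.

\section{Electrodeposition in a semi-infinite domain}
\label{sec:halfline}

\subsection{The optimal current}

For the half-line with constant diffusivity $D$, the transfer function is $Z(t)=(\pi Dt)^{-1/2}$~\cite{carslaw1959}, and the switching time is $\ts=\pi D(m/2u_{0})^{2}$.
The quantitative results of Ref.~\cite{mm2026} for this domain all follow from Abel's identity
\begin{equation}
  (K*Z)(t)=\frac{1}{\pi}\int_{0}^{t}\frac{\dd{s}}{\sqrt{s(t-s)}}=1,
  \quad\text{with}\quad
  K(t)=\sqrt{\frac{D}{\pi t}},
  \label{eq:abel}
\end{equation}
which is familiar in electrochemistry as the basis of semi-integration~\cite{oldham1974}.
The kernel $K$, reversed in time, is the multiplier found in Ref.~\cite{mm2026}.

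Let $f(t)$ equal $u_{0}Z(t)$ for $t<\ts$ and zero afterward, and set
\begin{equation}
  \us(t)=(K*f)(t)
  =\frac{u_{0}}{\pi}\int_{0}^{\min(t,\ts)}\frac{\dd{s}}{\sqrt{s(t-s)}}
  =
  \begin{dcases}
    u_{0}, & t<\ts;\\
    \frac{2u_{0}}{\pi}\sin^{-1}\sqrt{\frac{\ts}{t}}, & t\geq\ts.
  \end{dcases}
  \label{eq:arcsine}
\end{equation}
This flux lies between $0$ and $u_{0}$.
By Eq.~\eqref{eq:abel}, its depletion is $(Z*\us)(t)=\int_{0}^{t}\dd{s}\,f(s)$, which increases to $m$ at $t=\ts$ and remains there.
It is therefore a bang--ride flux, and it is optimal by the theorem.
We have not had to solve for the concentration profile, and Appendix~\ref{app:existence} is not needed in this case.
Integrating Eq.~\eqref{eq:arcsine} gives
\begin{equation}
  \Qo(T)=\frac{2u_{0}}{\pi}\left[T\sin^{-1}\sqrt{\frac{\ts}{T}}+\sqrt{\ts(T-\ts)}\right],
  \qquad T\geq\ts.
\end{equation}

\subsection{Capacity relative to constant currents}

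A constant flux $u_{\text{c}}$ produces the depletion $2u_{\text{c}}\sqrt{t/(\pi D)}$.
The largest capacity that a constant flux of any size can reach in time $T$ within the depletion limit is thus $\Qc(T)=\tfrac{1}{2}m\sqrt{\pi DT}$.
For an arbitrary feasible flux, Eq.~\eqref{eq:abel} gives
\begin{equation}
  Q=\int_{0}^{T}\dd{t}\,K(T-t)\,(Z*u)(t)
  \leq m\int_{0}^{T}\dd{t}\,K(t)
  =2m\sqrt{\frac{DT}{\pi}}
  =\frac{4}{\pi}\,\Qc(T).
  \label{eq:capacity}
\end{equation}
The bound is the classical Cottrell charge, passed when the depletion is held at $m$ from the start~\cite{bard2001}.
It is sharp.
As $u_{0}\to\infty$, the depletion $Z*\us$ increases to $m$ at every $t>0$, so $\Qo(T)\to(4/\pi)\Qc(T)$ by monotone convergence.
This is the limiting gain of about $27\%$ obtained in Ref.~\cite{mm2026}.

\section{Fast charging and layered anodes}
\label{sec:charging}

\subsection{Minimum charging time}

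During insertion into an initially empty anode, $Z*u$ is the boundary concentration itself and $m$ is its saturation value.
The constraints are again those of Eq.~\eqref{eq:feasible}.
If any feasible flux delivers a prescribed charge $Q_{0}$ by time $T$, the theorem gives $\Qo(T)\geq Q_{0}$, so $\us$ has delivered it no later.
The bang--ride flux therefore also minimizes the charging time, for every $Z$ satisfying Eq.~\eqref{eq:hypothesis}.

On the half-line, the shortest charging time $\Tc$ for a constant flux solves $\Qc(\Tc)=Q_{0}$.
Since $\Qc(T)$ is proportional to $\sqrt{T}$, Eq.~\eqref{eq:capacity} shows that a feasible flux delivering $Q_{0}$ in time $T$ satisfies $Q_{0}\leq(4/\pi)Q_{0}\sqrt{T/\Tc}$, that is,
\begin{equation}
  T\geq\frac{\pi^{2}}{16}\,\Tc.
  \label{eq:time}
\end{equation}
Conversely, if $T>\pi^{2}\Tc/16$, then $\Qo(T)>Q_{0}$ for all sufficiently large $u_{0}$.
The limiting saving of about $38\%$ is therefore sharp as well.

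\subsection{Finite and multilayer domains}

Consider a slab $0\leq x\leq L$ that is sealed at $x=L$ and consists of finitely many layers, each with a constant positive diffusivity.
Concentration and flux are continuous between layers.
One layer gives the graphite anode of Ref.~\cite{mm2026}, and two layers give its sodium--potassium anode.
The transfer function is
\begin{equation}
  Z(t)=\sum_{n=0}^{\infty}\phi_{n}(0)^{2}\,\e^{-\lambda_{n}t},
  \label{eq:modes}
\end{equation}
where $\phi_{n}$ and $\lambda_{n}\geq0$ are the normalized Neumann modes of the slab and their decay rates.
This function satisfies Eq.~\eqref{eq:hypothesis} and is strictly decreasing (Appendix~\ref{app:transfer}).
The theorem thus applies to every such slab, for both stripping and charging, with no auxiliary equation to solve.
The constants in Eqs.~\eqref{eq:capacity} and \eqref{eq:time} belong to the half-line, and we do not claim them for slabs.

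\section{Conclusions}
\label{sec:conclusion}

For a positive, nonincreasing, locally integrable transfer function, no feasible protocol is ever ahead of the bang--ride protocol in transferred charge.
The reason is that a competitor would violate the concentration limit at the moment of its greatest lead.
This observation replaces the multiplier, the backward Volterra equation, and the switching function of the original proof, and it treats maximum capacity and minimum time together.

The argument uses linearity to subtract the two responses, and fading memory to express the difference as a sum over recent windows.
Media with concentration-dependent diffusivity have no representation of the form of Eq.~\eqref{eq:transfer}, and would need a different comparison.

\appendix

\section{Existence and uniqueness of the optimal current}
\label{app:existence}

Nothing in this appendix is used in Sec.~\ref{sec:proof}.
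Its purpose is to remove the remaining hypothesis of Ref.~\cite{mm2026} and to identify the case of equality.

\subsection{The riding current exists and is admissible}

Existence can be obtained from the classical theory of resolvents for monotone Volterra kernels~\cite{gripenberg1990}.
We give a direct construction instead, using the bang--ride rule on a time grid~\cite{taghavian2023}.
If $\ts=\infty$, take $\us=u_{0}$.
Otherwise, let $N$ be a power of two, and put
\begin{equation}
  \delta=\frac{\ts}{N},
  \qquad
  a_{k}=\int_{k\delta}^{(k+1)\delta}\dd{t}\,Z(t),
\end{equation}
so that $a_{0}\geq a_{1}\geq\dots>0$.
A flux equal to $v_{k}$ on $[k\delta,(k+1)\delta)$ produces the depletion $y_{n}=\sum_{k=0}^{n}a_{n-k}v_{k}$ at time $(n+1)\delta$.
Choose $v_{k}=u_{0}$ for $k<N$, which gives $y_{N-1}=m$.
For $n\geq N$, define $v_{n}$ by requiring $y_{n}=y_{n-1}$, or equivalently
\begin{equation}
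  a_{0}v_{n}=\sum_{k=0}^{n-1}\left(a_{n-1-k}-a_{n-k}\right)v_{k}.
\end{equation}
The coefficients on the right are nonnegative and add up to $a_{0}-a_{n}<a_{0}$.
By induction, $0\leq v_{n}\leq u_{0}$ for all $n$.

As $N\to\infty$, a subsequence of these uniformly bounded step functions converges weak-$*$ in $L^{\infty}(0,\infty)$ to a flux $\us$.
Testing against indicator functions shows that, almost everywhere, $0\leq\us\leq u_{0}$ and $\us=u_{0}$ on $(0,\ts)$.
In particular, $Z*\us\leq m$ before $\ts$.
Any $t\geq\ts$ that is a dyadic rational multiple of $\ts$ is a grid point for all large $N$.
Testing against the integrable function $s\mapsto Z(t-s)$ on $(0,t)$ gives $(Z*\us)(t)=m$ at each such $t$, and continuity extends this to all $t\geq\ts$.
Thus $\us$ is a bang--ride flux on the whole time axis.

If there were two bang--ride fluxes, the theorem applied in both directions would show that their integrals agree up to every time.
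They would then be equal almost everywhere.

\subsection{The optimum is unique for strictly decreasing transfer functions}

Suppose that $Z$ is strictly decreasing and that a feasible $u$ gives equality in Eq.~\eqref{eq:theorem}, so that $W(T)=0$.
If $T\leq\ts$, then $w\leq0$ has zero integral and vanishes almost everywhere.
If $T>\ts$, then $W\leq0$ has a maximum at $T$, and Eqs.~\eqref{eq:nonpositive} and \eqref{eq:slice} hold with $\tau=T$.
Together they force $W(s_{h})=0$ for almost every $h$.
For any $0<a<b<T$, every $h$ in the nonempty interval $Z(T-a)<h<Z(T-b)$ has $s_{h}\in[a,b]$.
Hence $W$ has a zero in every such $[a,b]$, and by continuity it vanishes identically.
In both cases, $u=\us$ almost everywhere on $[0,T]$.

\section{Transfer functions of layered slabs}
\label{app:transfer}

For completeness, we derive the standard expansion in Eq.~\eqref{eq:modes}, which also appears in Ref.~\cite{mm2026}, and check its properties.
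The depletion $y=c_{0}-c$ is initially zero and satisfies
\begin{equation}
  \partial_{t}y=\partial_{x}\left[D(x)\,\partial_{x}y\right],
  \qquad
  -D\,\partial_{x}y(0,t)=u(t),
  \qquad
  \partial_{x}y(L,t)=0.
\end{equation}
For insertion, the same equations hold with $y=c$.
Let $\phi_{n}$ be the real orthonormal eigenfunctions of $-(D\phi')'=\lambda\phi$ with Neumann conditions, where $0=\lambda_{0}<\lambda_{1}<\cdots$.
Integration by parts shows that the coefficients $b_{n}(t)=\int_{0}^{L}\dd{x}\,y\,\phi_{n}$ obey $b_{n}'+\lambda_{n}b_{n}=\phi_{n}(0)\,u$, so that
\begin{equation}
  b_{n}(t)=\phi_{n}(0)\int_{0}^{t}\dd{s}\,\e^{-\lambda_{n}(t-s)}\,u(s).
  \label{eq:coefficients}
\end{equation}

The functions $\phi_{n}/\sqrt{1+\lambda_{n}}$ are orthonormal in $H^{1}(0,L)$ with the inner product $\int_{0}^{L}\dd{x}\,(fg+Df'g')$.
Evaluation at $x=0$ is a bounded functional on this space, so Bessel's inequality gives
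\begin{equation}
  \sum_{n=0}^{\infty}\frac{\phi_{n}(0)^{2}}{1+\lambda_{n}}<\infty.
  \label{eq:bessel}
\end{equation}
By Eq.~\eqref{eq:coefficients}, $|b_{n}(t)|\leq\e^{t}\,|\phi_{n}(0)|\sup|u|/(1+\lambda_{n})$.
The series $y=\sum_{n}b_{n}\phi_{n}$ therefore converges in $H^{1}$ and may be evaluated at $x=0$, which yields Eq.~\eqref{eq:transfer} with $Z$ as in Eq.~\eqref{eq:modes}.

The sum in Eq.~\eqref{eq:bessel} equals $\int_{0}^{\infty}\dd{t}\,\e^{-t}Z(t)$.
Since $Z$ is nonincreasing term by term, it is finite for $t>0$ and integrable near zero.
Finally, no $\phi_{n}(0)$ vanishes, because an eigenfunction with zero value and zero flux at $x=0$ would vanish in each layer in turn.
Hence $Z$ is positive and strictly decreasing.

\end{document}
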